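# What Can Be Taught: A Relativized World with NP-Hard Public-Key Encryption and an Infinite Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Can accuracy on cheaply generated data guarantee the ability to solve an NP-hard problem? The question is closely tied to that of basing cryptography on NP-hardness. The known negative answers derive a collapse of the polynomial hierarchy, but they require a non-adaptive reduction or a generator with special structure. We show that no relativizing proof can remove these restrictions. We construct an oracle relative to which the polynomial hierarchy is infinite and SAT has a polynomial-time generator of correctly labeled instances with the following property: every classifier with accuracy $1/2+\varepsilon$ on its output can be used to solve all instances of SAT in randomized time $\mathrm{poly}(n/\varepsilon)$. Relative to the same oracle, injective trapdoor functions and public-key encryption are based on NP-hardness by black-box reductions, and SAT has an instance checker.

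## 1 Introduction

Models for hard computational problems are often trained and tested on synthetic instances whose labels are known by construction. Yehuda, Gabel and Schuster (2020) observed that the coins of an efficient generator certify its labels. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, the generated sub-problem is not NP-hard under many-one reductions. They concluded that efficient generators cannot teach NP-hard problems, and asked how hard the sub-problem can be.

A trained model, however, can be called many times, on inputs chosen in light of its earlier answers. So the question behind their work is whether *some* efficient procedure can turn every accurate model into a solver for the whole problem. Cryptographers have asked a version of this since Diffie and Hellman (1976). An encryption scheme generates labeled data, with ciphertexts as instances and plaintexts as labels, and one would like every successful eavesdropper to yield an algorithm for SAT.

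The main evidence against such reductions is a series of collapse theorems. Non-adaptive reductions collapse the polynomial hierarchy PH (Feigenbaum & Fortnow, 1993; Bogdanov & Trevisan, 2006; Akavia et al., 2006). So do adaptive ones, when invalid keys or preimage sizes can be certified (Brassard, 1979; Goldreich & Goldwasser, 1998; Bogdanov & Brzuska, 2015). A general adaptive reduction gives SAT an instance checker (Mahmoody & Xiao, 2010), and whether SAT has one is an old question of Blum and Kannan (1995). These works leave open whether a general reduction, or a checker, collapses PH to any level at all.

**Our Contributions.** We show that neither implication has a relativizing proof, even for reductions to breaking public-key encryption.

**Theorem 1.** *There is an oracle relative to which all of the following hold.*

1. *The polynomial hierarchy is infinite.*
2. *SAT has an efficient sampler of correctly labeled instances such that SAT reduces to predicting its labels with accuracy $1/2+\varepsilon$.*
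3. *There is a family of injective trapdoor functions such that SAT reduces to inverting it with probability $\varepsilon$. There is a perfectly correct public-key encryption scheme such that SAT reduces to guessing a random encrypted bit with probability $1/2+\varepsilon$.*
4. *SAT has an instance checker.*

*The reductions are randomized, have one-sided error, and run in time $\mathrm{poly}(n/\varepsilon)$. They work for every $\varepsilon>0$ and every predictor, inverter or eavesdropper, efficient or not.*

Section 2 builds the oracle and proves items 2–4. The main work is item 1, which is proved in Section 3 and the Appendix. The theorem is a relativized result, and does not settle whether such reductions exist without an oracle.

## 2 Case Study: Teaching SAT

The oracle records the satisfiability of each circuit at hidden positions. An accurate model lets us find these positions by binary search.

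### 2.1 Problem Definition

For an oracle $O$, let $\mathrm{SAT}^O$ be the set of satisfiable circuits with $O$-gates. It is complete for $\mathrm{NP}^O$. We use an encoding in which a circuit with an $n$-bit description has fewer than $n$ inputs, fewer than $n$ oracle gates, and total oracle fan-in less than $n$. Malformed descriptions are unsatisfiable. Logarithms are binary.

**Definition 2.1 (Teaching Sampler).** An *efficient sampler* for a language $L$ is a randomized polynomial-time algorithm $\mathcal S$ that on input $1^n$ outputs a pair $(w,L(w))$. The *accuracy* of a function $h$ at length $n$ is $\Pr[h(w)=L(w)]$. The sampler *teaches* $L$ if there is a randomized algorithm $\mathcal R$, running in time $\mathrm{poly}(n/\varepsilon)$, such that
$$\Pr[\mathcal R^h(x,\varepsilon)=L(x)]\ge 2/3$$
for every $x\in\{0,1\}^n$ and every $h$ with accuracy at least $1/2+\varepsilon$ at length $n$.

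**Definition 2.2 (Instance Checker).** A *checker* for $L$ is a randomized polynomial-time algorithm with input $x$ and access to a function $h$. If $h=L$, it approves with probability at least $2/3$. If $h(x)\ne L(x)$, it approves with probability at most $1/3$.

Relative to $O$, all algorithms may also query $O$.

### 2.2 The Oracle

For each *level* $\ell\ge1$ let $M_\ell=2^{20\ell}$ and $K_\ell=\{0,1\}^{100\ell}$. A *block* of level $\ell$ is a pair $b=(x,r)$ with $x\in\{0,1\}^\ell$ and $r\in\{0,1\}^{200\ell}$. We call $x$ its *owner*. The *slots* of $b$ are the pairs $e=(b,j)$ with $1\le j\le M_\ell^2$.

A *world* $\omega$ consists of the following independent choices at every level.

- Each block has a *threshold* $t_b\ge 1$, with $\Pr[t_b=j]=M_\ell^{-1}(1-M_\ell^{-1})^{j-1}$.
- Each slot has a uniform *activity bit* $a_e$ and two uniform *secrets* $s_e,m_e\in K_\ell$.
- There is a string $\mathsf{Key}(s)$ for each $s\in K_\ell$ and a string $y_e$ for each slot. These are uniform in $\{0,1\}^{300\ell}$, subject to all being distinct.
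- There is a string $\mathsf{Enc}(y,m)$ for each $y\in\{0,1\}^{300\ell}$ and $m\in K_\ell$, and a string $c_e$ for each slot. These are uniform in $\{0,1\}^{500\ell}$, subject to all being distinct.

We call the last two items the *string tables*. Let $\mathsf{Dec}(s,c)$ be the $m$ with $\mathsf{Enc}(\mathsf{Key}(s),m)=c$, or $\bot$ if there is none.

A slot $e=(b,j)$ is *live* if $j\le t_b$ and $a_e=1$. A live slot displays a valid key and ciphertext, and any other slot displays invalid ones:
$$\mathsf{Show}(e)=\begin{cases}\big(\mathsf{Key}(s_e),\ \mathsf{Enc}(\mathsf{Key}(s_e),m_e)\big)&\text{if $e$ is live,}\\ (y_e,c_e)&\text{otherwise.}\end{cases}$$

Given a set $A$ and a world $\omega$, the oracle $O=O(A,\omega)$ provides membership in $A$, the bits of $\mathsf{Key},\mathsf{Enc},\mathsf{Dec},\mathsf{Show}$, and one more bit for each slot:
$$\mathsf{Mark}(b,j)=1\iff j=t_b\text{ and the owner of $b$ is in }\mathrm{SAT}^O .$$

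Each bit has a unique address that spells out its arguments, so an address of level $\ell$ has length at least $3\ell$. Strings that are not addresses are not in $O$. A circuit can only query marks whose owners are shorter than itself, so $O$ is well defined by induction on length.

### 2.3 Data Generation

On input $1^n$, the sampler $\mathcal S$ draws $s,m,\rho\in K_n$ and computes $y=\mathsf{Key}(s)$ and $c=\mathsf{Enc}(y,m)$. It outputs the circuit
$$\varphi_{y,c,\rho}(m')=[\mathsf{Enc}(y,m')=c]\wedge[\langle m',\rho\rangle=1]$$
with label $\langle m,\rho\rangle$, the inner product modulo 2. The label is always correct because $\mathsf{Enc}$ is injective.

A model may be useful on only a small set of pairs $(s,m)$. We first show that every such set is well represented in the blocks of every owner.

Let $\Gamma\subseteq K_\ell^2$ have density $\delta>0$. A block $b$ of level $\ell$ is *$\Gamma$-dense* if $t_b\le M_\ell^2$ and every $\lceil100\ell/\delta\rceil$ consecutive positions in $[1,t_b]$ include a live slot with $(s_e,m_e)\in\Gamma$. A world is *covering* if for every $\ell$, every nonempty $\Gamma\subseteq K_\ell^2$ and every $x\in\{0,1\}^\ell$, at least half of the blocks of $x$ are $\Gamma$-dense.

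**Lemma 2.** *A random world is covering with probability at least $1/2$.*

*Proof.* Fix $\ell,\Gamma,x$, and let $N=2^{200\ell}$. The $N$ blocks of $x$ fail to be $\Gamma$-dense independently, each with probability at most
$$\exp(-M_\ell)+M_\ell^2(1-\delta/2)^{100\ell/\delta}\le 2^{-30}.$$
So half of them fail with probability at most $2^N2^{-15N}$. There are at most $2^N$ choices for each of $\Gamma$ and $x$. Thus level $\ell$ fails with probability at most $2^{-12N}$, and these bounds sum to less than $1/2$. ∎

### 2.4 From Accuracy to Satisfiability

We use the algorithm of Goldreich and Levin (1989). Given access to $u:\{0,1\}^k\to\{0,1\}$, it runs in time $\mathrm{poly}(k,1/\varepsilon,\log(1/\gamma))$. With probability at least $1-\gamma$ it outputs a list containing every $m$ with $\Pr_\rho[u(\rho)=\langle m,\rho\rangle]\ge 1/2+\varepsilon/2$.

**Lemma 3.** *If $\omega$ is covering, then items 2–4 of Theorem 1 hold relative to $O(A,\omega)$, for every $A$.*

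*Proof.* *Item 2.* Let $h$ have accuracy at least $1/2+\varepsilon$ at length $n$. Let $\Gamma$ be the set of pairs $(s,m)$ for which $h$ is correct on at least a $1/2+\varepsilon/2$ fraction of the $\rho$. By averaging, $\Gamma$ has density at least $\varepsilon$. Put $L=\lceil100n/\varepsilon\rceil$.

To test a slot that displays $(y,c)$, run the Goldreich–Levin algorithm on $\rho\mapsto h(\varphi_{y,c,\rho})$. The slot *opens* if some listed $m$ satisfies $\mathsf{Enc}(y,m)=c$. A slot that is not live never opens. A live slot with secrets in $\Gamma$ opens with probability at least $1-\gamma$.

On input $x\in\{0,1\}^n$, the reduction picks a random block $b$ of $x$ and sets $lo=0$ and $hi=M_n^2$. While $hi-lo>1$, it takes the midpoint $p$ and tests those of the slots $p+1,\dots,p+L$ that exist. If one opens it sets $lo=p$, and otherwise it sets $hi=p$. After these $40n$ rounds it accepts if $\mathsf{Mark}(b,j)=1$ for some slot with $lo\le j\le lo+L$.

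An unsatisfiable $x$ is never accepted. Suppose that $x$ is satisfiable, that $b$ is $\Gamma$-dense, and that every run of the Goldreich–Levin algorithm succeeds. If a slot opens then $t_b>p$, and if none opens then $t_b<p+L$. So $lo\le t_b<hi+L$ throughout, and the reduction finds the mark. With $\gamma=1/(400nL)$ it accepts with probability at least $0.45$. Two repetitions give probability above $2/3$.

*Item 3.* The trapdoor function with public key $y=\mathsf{Key}(s)$ is $\mathsf{Enc}(y,\cdot)$, and $\mathsf{Dec}(s,\cdot)$ inverts it. Given an inverter with success probability $\varepsilon$ over $(s,m)$, let $\Gamma$ be the set on which it succeeds. Use the inverter directly to open slots in the reduction above.

Encrypt a bit $\beta$ as $(\mathsf{Enc}(y,m),\rho,\langle m,\rho\rangle\oplus\beta)$. Suppose $g(y,c,\rho,v)$ guesses a uniform $\beta$ with probability $1/2+\varepsilon$. The last component $v$ is uniform and independent of $(s,m,\rho)$. So for some fixed $v$, the predictor $g(y,c,\rho,v)\oplus v$ has accuracy at least $1/2+\varepsilon$ on $\mathcal S$. Run the reduction for both values of $v$, and accept if either run does.

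*Item 4.* The checker tests $h$ on four samples from $\mathcal S(1^{|x|})$ and runs the reduction with $\varepsilon=1/4$. It approves if all four labels are right and the reduction outputs $h(x)$. A correct $h$ is approved with probability at least $2/3$. If $h$ has accuracy below $3/4$, it passes the tests with probability below $1/3$. Otherwise the reduction exposes a wrong $h(x)$ with probability at least $2/3$. ∎

### 2.5 Discussion

Why do the marks not place coNP in NP? To certify that $x$ is unsatisfiable, a prover would like to exhibit a zero mark at a threshold. It can prove a lower bound on a threshold by opening a slot. An upper bound would require showing that slots *cannot* be opened.

This intuition needs care, because the prover can choose among exponentially many blocks. In some of them, the slot just above the threshold displays a key smaller than every valid key, and short advice certifies this. If all slots up to the threshold were live, that would place coNP in NP/poly. The activity bits are there to make a few such certificates useless.

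There is a second difficulty. Marks record answers to questions about shorter marks, and the depth of this nesting is unbounded. The next section shows that all of the nesting together costs just one level of the hierarchy.

## 3 Teaching Does Not Collapse the Hierarchy

Let $B_\omega$ be the oracle that provides $\mathsf{Key},\mathsf{Enc},\mathsf{Dec},\mathsf{Show}$ and the predicate "$j=t_b$". It does not depend on $A$. We give an algorithm for $\mathrm{SAT}^O$ that uses an $\mathrm{NP}^{A\oplus B_\omega}$ oracle, and then show that it is almost surely efficient.

### 3.1 Satisfiability Can Be Decided Without the Marks

**Definition 3.1 (Derivation).** A *derivation* for a circuit $z$ assigns values to the inputs and oracle gates of $z$ so that $z$ outputs 1. Each oracle gate thereby makes a *claim*, consisting of an address and an alleged answer. For every claim $\mathsf{Mark}(b,j)=1$, the derivation also contains a derivation for the owner of $b$, whose claims count as its own. No address may receive two different answers.

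A derivation *touches* $b$, and *mentions* the owner of $b$, if it makes a claim about some $\mathsf{Show}(b,j)$ or $\mathsf{Mark}(b,j)$. It *avoids* a set of blocks if it touches none of them.

The total length of the circuits shrinks by a factor of at least 3 with each layer of nesting. So a derivation for $z$ has at most $2|z|$ claims, its addresses have total length at most $3|z|/2$, and the circuits it mentions have total length at most $|z|/2$.

The algorithm keeps a global list of *decided* circuits and their answers.

**Definition 3.2 (Plausibility and Hits).** A derivation is *plausible* if:

- (i) all of its claims other than those about marks are true;
- (ii) every claim $\mathsf{Mark}(b,j)=1$ has $j=t_b$;
- (iii) it makes no claim $\mathsf{Mark}(b,t_b)=0$ where the owner of $b$ has been decided satisfiable.

A *hit* is a block $b$ with an undecided owner for which the derivation claims $\mathsf{Mark}(b,t_b)=0$. The *best* derivation in a set is the one with the fewest hits, with ties broken lexicographically.

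**Algorithm** $\mathrm{Eval}(z)$.

1. Select the best plausible derivation $D$ for $z$. If there is none, decide that $z$ is unsatisfiable and return.
2. Call Eval on each undecided circuit mentioned by $D$, in order of increasing length.
3. If none of the hits that $D$ had in line 1 has a satisfiable owner, decide that $z$ is satisfiable and return. Otherwise go to line 1.

A *step* is one execution of line 1, at any depth of the recursion. Given the list, plausibility and hits can be checked in polynomial time using $A\oplus B_\omega$. So a step can be carried out by prefix search with an $\mathrm{NP}^{A\oplus B_\omega}$ oracle.

**Lemma 4.** *Eval halts and decides $\mathrm{SAT}^O$ correctly. Moreover, the owner of a hit of a selected derivation was not mentioned in any earlier step.*

*Proof.* Every return to line 1 follows the decision of a new circuit shorter than $z$, so Eval halts by induction on $|z|$.

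Assume that all earlier decisions are correct. A satisfiable $z$ has a derivation whose claims are all true, and that derivation is plausible. So line 1 decides correctly. If line 3 accepts, then all claims $\mathsf{Mark}(b,j)=0$ in $D$ are true. By (i), (ii) and induction from the innermost derivations outward, every circuit derived in $D$ is satisfiable. This includes $z$.

For the last assertion, consider a step of the call on $z$. Let $u$ be a circuit shorter than $z$ that an earlier step mentioned. If that step has completed line 2, then $u$ is decided. Otherwise the present step lies inside a call that it made on some $z'$ with $|z'|\ge|z|>|u|$, and $u$ was decided before that call. The owner of a hit is shorter than $z$ and undecided, so it cannot be such a $u$. ∎

### 3.2 Hits Are Rare

Consider the run of $\mathrm{Eval}(x)$ from an empty list, where $|x|=n\ge128$. A block of level $\ell$ is *long* if $2^\ell\ge n$. A step is *critical* if its selected derivation has a long hit.

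**Lemma 5.** *An initial segment of the run with at most $n$ critical steps has at most $\tau=4n^2$ steps.*

*Proof.* There are fewer than $2n$ strings of length below $\log n$. By Lemma 4, at most $3n$ steps in the segment have a hit. Every step other than the latest one of its call has a hit.

Let $T$ be the total length of the arguments of all calls begun. A step on $z$ starts calls of total length at most $|z|/2$. Hence $T\le n+(T+3n^2)/2$, which gives $T\le3n^2+2n$. The number of steps is at most $T+3n\le4n^2$. ∎

**Lemma 6.** *For every $A$ and every $x$ of length $n\ge128$, the probability over $\omega$ that $\mathrm{Eval}(x)$ has at least $n$ critical steps is at most $4^{-n}$.*

The Appendix gives the complete proof. The idea is as follows. Given a world with $n$ long hits, we raise the thresholds of the $n$ blocks that were hit. We also exchange entries of the string tables so that the newly live slots display the same strings as before. There are many ways to do this, and each changes the probability of the world by a comparatively small factor.

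Yet the change can be undone with a few short hints. Since Eval minimizes hits, a derivation that does better in the new world must point to a raised block, and a suitably chosen one reveals the old threshold. So worlds with many long hits have small total probability. The exchanges could also create unrelated new derivations, and a switching-lemma argument shows that this is prevented by keeping a few slots inactive.

**Theorem 7.** *For every $A$, with probability 1 over $\omega$, we have $\mathrm{SAT}^O\in\mathrm P^{\mathrm{NP}^{A\oplus B_\omega}}$. Consequently $\Sigma_d^{O}\subseteq\Sigma_{d+1}^{A\oplus B_\omega}$ for all $d\ge1$.*

*Proof.* By Lemma 6 and the Borel–Cantelli lemma, almost surely all but finitely many $x$ have fewer than $|x|$ critical steps. Lemmas 4 and 5 then give the first statement. It follows that $O\in\mathrm P^{\mathrm{NP}^{A\oplus B_\omega}}$, which gives the second. ∎

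### 3.3 The Hierarchy Is Infinite

Håstad, Rossman, Servedio and Tan (2017) prove the following. For each constant $d\ge2$ there are explicit linear-size depth-$d$ formulas on $N$ variables that agree with any circuit of depth $d-1$ and size $2^{N^{1/(6(d-1))}}$ on at most a $1/2+o(1)$ fraction of inputs.

They deduce, by the standard translation of oracle machines into circuits, that PH is infinite relative to a random oracle $A$. The lower bound holds for non-uniform circuits in the bits of $A$, so a fixed second oracle can be hard-wired. Their result therefore takes the following form.

**Fact 8.** *For every $d$ there is a language $T_d(A)$, in $\mathrm{PH}^A$ for every $A$, such that for every fixed oracle $B$,*
$$\Pr_A\big[T_d(A)\in\Sigma_d^{A\oplus B}\big]=0 .$$

*Proof of Theorem 1.* Choose a uniformly random $A$ and an independent world $\omega$. By Fubini's theorem, almost surely the conclusion of Theorem 7 holds and $T_{d+1}(A)\notin\Sigma_{d+1}^{A\oplus B_\omega}$ for all $d$. In that case $T_{d+1}(A)\in\mathrm{PH}^O\setminus\Sigma_d^O$ for all $d$, which is item 1. With probability at least $1/2$ the world is also covering, and Lemma 3 gives the other items. ∎

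## 4 Related Work

Brassard (1979) gave the first evidence against basing encryption on NP-hardness. Goldreich and Goldwasser (1998) extended it to schemes whose invalid keys can be certified, and to reductions that query only valid keys. Our scheme and reduction have neither property. Feigenbaum and Fortnow (1993) treated non-adaptive random self-reductions, and Bogdanov and Trevisan (2006) treated general non-adaptive worst-case to average-case reductions. For one-way functions, Akavia et al. (2006) handled non-adaptive reductions, and Bogdanov and Brzuska (2015) handled adaptive reductions to size-verifiable functions. Goldberg et al. (2026) give a recent account of the area.

The closest work on unrestricted reductions is that of Mahmoody and Xiao (2010), and the passage from item 3 to item 4 is an instance of their observation. Theorem 1 shows that their conclusion, a checker for SAT, cannot be strengthened to a collapse of PH by relativizing methods.

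Several earlier oracles point the other way. Relative to those of Impagliazzo (2011) and Watson (2012), worst-case to average-case connections for NP fail. Relative to that of Fortnow, Rompel and Sipser (1994), coNP has no multi-prover proofs, so SAT has no checker. Making the reductions exist is trivial if PH is allowed to collapse, for example to P.

Our proof borrows several ideas. Coding NP answers into an oracle goes back to Baker, Gill and Solovay (1975), and Mahmoud (2026) recently used such codings to collapse the Boolean hierarchy while keeping $\Sigma_2\neq\Pi_2$. Aaronson, Ingram and Kretschmer (2022) keep PH infinite by using codes that PH cannot read. That approach is unavailable here, since an NP oracle is itself a perfectly accurate model. The loop in Eval resembles the certificate argument of Blum and Impagliazzo (1987). Claim B in the Appendix adapts Razborov's (1995) encoding proof of Håstad's switching lemma.

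## 5 Discussion

Relative to our oracle, any noticeable advantage on one efficiently generated dataset suffices to solve SAT on every input, and PH is nevertheless infinite. We close with some implications and limitations.

**Does this contradict Yehuda et al.?** Their observation about certificates remains true relative to $O$, and the sub-problem generated by $\mathcal S$ is not NP-hard under many-one reductions. What fails is the further inference that a model for the sub-problem cannot be used to solve the full problem. No relativizing argument derives this from $\mathrm{NP}\ne\mathrm{coNP}$, or even from an infinite hierarchy.

**Can a small model learn this data?** No. Suppose polynomial-size $O$-circuits had inverse-polynomial advantage at all large lengths. Then $\mathrm{NP}^O\subseteq\mathrm P^O/\mathrm{poly}$, and $\mathrm{PH}^O$ would collapse by the Karp–Lipton theorem. In this world the test set is trustworthy, and the obstacle is the power of the model.

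**What would a general impossibility theorem need?** It would need a non-relativizing technique, or an assumption other than the non-collapse of PH. This remains so if it aims only at perfectly correct public-key encryption and reductions with one-sided error.

**What remains open?** The unrelativized question does. A nearer goal is to decide whether Theorem 1 survives when algorithms may query a low-degree extension of the oracle. That would show whether arithmetization can help.

## Appendix: Proof of Lemma 6

Fix $A$ and $x$, with $|x|=n\ge128$. Only levels below $n$ affect the run, so we restrict worlds to those levels. The probability space is then countable.

### Patterns and clean worlds

Suppose the run in $\omega$ has at least $n$ critical steps. Let $i_1<\dots<i_n$ be the first $n$ of them. By Lemma 5, $i_n\le\tau$. We ignore all steps after $i_n$. Let $b_k$ be the lexicographically first long hit of step $i_k$, and let $\ell_k$ be its level.

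The *pattern* of $\omega$ is the sequence $(i_k,\ell_k)_{k\le n}$. There are at most $(\tau n)^n\le n^{4n}$ patterns. Fix one, let $\mathcal E$ be the event that it occurs, and put
$$\Lambda=\ell_1+\dots+\ell_n\ge n\log n .$$
We will prove
$$\Pr[\mathcal E]\le4\cdot2^{-9\Lambda}.\tag{1}$$
Summing over patterns then gives $4n^{-5n}\le4^{-n}$, as required.

For $\omega\in\mathcal E$, let $D_i$ be the derivation selected at step $i$, or $\bot$ if there is none. Let
$$U_i=\{b_k: i_k>i\}.$$
By Lemma 4, the $b_k$ are distinct and $D_i$ avoids $U_i$.

The *state* at step $i$ consists of the recursion stack and the list of decided circuits. It is determined by $D_1,\dots,D_{i-1}$ and their hits. For another world $\omega'$, let $\mathrm{best}_i(\omega',V)$ be the best plausible derivation avoiding $V$, or $\bot$ if there is none. Here the state is that of step $i$ of the run in $\omega$, while plausibility and hits are evaluated in $\omega'$. Thus
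$$D_i=\mathrm{best}_i(\omega,U_i).\tag{2}$$

The *candidates* are the slots $(b_k,j)$ with $t_{b_k}<j\le t_{b_k}+M_{\ell_k}$. None of them is live.

A claim about $\mathsf{Key}(s)$, $\mathsf{Dec}(s,\cdot)$ or $\mathsf{Enc}(\cdot,s)$ *names* $s$. A claim about $\mathsf{Show}(e)$ names $s_e$ if $e$ is live. Other claims name nothing. A claim *meets* a slot $e$ if it names $s_e$ or $m_e$, and a derivation meets $e$ if one of its claims does.

Call $\omega\in\mathcal E$ *clean* if the secrets of the candidates are all distinct and no $D_i$ meets a candidate. Let $\mathcal C$ be the set of clean worlds.

**Claim A.** $\Pr[\mathcal E]\le2\Pr[\mathcal C]$.

*Proof.* Condition on everything except the secrets of slots above their thresholds. This determines the run, the candidates and the named strings. At a level $\ell\ge\log n$ there are at most $2nM_\ell$ candidate secrets, and they are independent and uniform. At most $2n\tau$ strings are named. So cleanliness fails at level $\ell$ with probability at most
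$$2nM_\ell(2nM_\ell+2n\tau)\,2^{-100\ell}\le8\cdot2^{-58\ell}.$$
These bounds sum to less than $1/2$. ∎

### Swaps

Let $e$ be a slot that is not live. To *swap at $e$*, first exchange the values of $\mathsf{Enc}(y_e,m_e)$ and $c_e$, and then exchange the values of $\mathsf{Key}(s_e)$ and $y_e$. The result is a world of the same probability, and the swap can be undone given $e,s_e,m_e$. Swaps have two further properties.

**(P1)** If $e$ is made live after the swap, it displays the pair that it displayed before the swap.

**(P2)** A claim that is not about a mark or about $\mathsf{Show}(e)$, and does not meet $e$, has the same truth value before and after the swap.

Property (P1) is immediate. For (P2), note that the only changed entry of $\mathsf{Key}$ is at $s_e$. The only changed entry of $\mathsf{Enc}$ is at $(y,m_e)$, where $y$ is the old value of $y_e$. For $s\ne s_e$ we have $\mathsf{Key}(s)\ne y$. So $\mathsf{Dec}(s,\cdot)$ is unchanged, as is the display of every live slot whose first secret is $s$.

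In a clean world, swaps at different candidates change disjoint entries and commute. For a set $J$ of candidates, let $\omega^J$ be the result of swapping at all of $J$. The thresholds, and hence the hits of any derivation, are the same in all the worlds $\omega^J$.

### Most swaps are harmless

For a clean $\omega$ we construct sets of candidates $J^*\subseteq Z$, both initially empty. We go through the *phases*
$$(1,U_0),\ (1,U_1),\ (2,U_1),\ (2,U_2),\ \dots,\ (i_n,U_{i_n-1}),\ (i_n,U_{i_n}).$$

In phase $(i,V)$, a candidate is *free* if its block is in $V$ and it is not yet in $Z$. The set of free slots only shrinks during the construction. A derivation for step $i$ is *possible* if it avoids $V$ and is plausible in $\omega^J$ for some set $J$ of free slots. By (P2), its plausibility depends only on those members of $J$ that it meets.

The phase ends if no derivation is possible, or if the best possible derivation meets no free slot. Otherwise we perform a *round*. Let $D$ be the best possible derivation and let $F$ be the set of free slots that it meets. Take the first $J_0\subseteq F$, in a fixed order, such that $D$ is plausible in $\omega^{J_0}$. Add $F$ to $Z$, add $J_0$ to $J^*$, and continue the phase.

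When phase $(i,V)$ ends, every set $J$ of slots that are then free satisfies
$$\mathrm{best}_i(\omega^J,V)=\mathrm{best}_i(\omega,V).\tag{3}$$
Indeed, either no derivation is possible, or the best possible one is plausible in all of these worlds. In particular, (3) holds for every set $J$ of candidates in blocks of $V$ that is disjoint from the final $Z$.

Let $\|Z\|$ be the sum of the levels of the slots in the final $Z$.

**Claim B.** $\Pr[\mathcal C\text{ and }\|Z\|>3\Lambda]\le2^{-21\Lambda}$.

*Proof.* Fix the blocks $b_1,\dots,b_n$, for which there are at most $2^{201\Lambda}$ choices. Condition on all thresholds, which fixes the candidates. Condition also on all activity bits and on the secrets of non-candidates. What remains is uniformly distributed, and consists of the string tables and the secrets of the candidates.

For each $e\in Z$, in order of insertion, write a *record* containing:

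- the slot $e$ and the phase in which it was inserted;
- whether it is the first slot of its round, and whether it is in $J^*$;
- the position of a claim of the round's derivation that meets $e$, and which of the two secrets this claim names.

The number of possible records for a slot of level $\ell$ is at most
$$nM_\ell\cdot2\tau\cdot4\cdot2n\cdot2=128n^4M_\ell\le2^{25\ell}.$$

We show that $\omega$ is determined by the records, the string tables of $\omega^{J^*}$, and the candidate secrets *other than* the one secret designated in each record.

The decoder follows the phases. It maintains the state and the string tables of $\omega^J$, where $J$ is the part of $J^*$ belonging to rounds not yet processed. All slots of this $J$ are currently free.

At the start of a round, $J\cap F=J_0$. So the round's derivation $D$ is plausible in $\omega^J$. No better derivation avoiding $V$ is plausible there, so $D=\mathrm{best}_i(\omega^J,V)$. The decoder can compute this without the missing secrets, because candidates are not live. It reads the missing secrets of $F$ from the designated claims of $D$, and undoes the swaps at $J_0$.

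At the end of phase $(i,U_i)$ the decoder computes $\mathrm{best}_i(\omega^J,U_i)$. By (2) and (3) this is $D_i$, so it can update the state. After the last phase it has recovered $\omega$.

Hence a fixed list of records occurs with conditional probability at most $2^{-100\|Z\|}$. Sum over all lists, grouping them by their sequence of levels $\lambda_1,\dots,\lambda_p\ge\log n$. The total is at most
$$\sum_{p\ge1}\ \sum_{\lambda_1+\dots+\lambda_p>3\Lambda}\ \prod_{j=1}^p2^{-75\lambda_j}\ \le\ 2^{-222\Lambda}\sum_{p\ge1}\Big(\sum_{\lambda\ge\log n}2^{-\lambda}\Big)^p\ \le\ 2^{-222\Lambda}.$$
The union bound over the blocks completes the proof. ∎

Let $\mathcal G$ be the set of clean worlds in which $a_e=0$ for every $e\in Z$. The run, cleanliness and $Z$ do not depend on the activity bits of slots above their thresholds. Since $|Z|\le\|Z\|$, conditioning on everything else gives
$$\Pr[\mathcal C\text{ and }\|Z\|\le3\Lambda]\le2^{3\Lambda}\Pr[\mathcal G].\tag{4}$$

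### Raised thresholds can be recovered

**Claim C.** $\Pr[\mathcal G]\le2^{-12\Lambda}$.

*Proof.* Let $\omega\in\mathcal G$. For each $k$ choose $d_k\in\{1,\dots,M_{\ell_k}\}$ so that $D_{i_k}$ makes no claim about $\mathsf{Mark}(b_k,t_{b_k}+d_k)$. There are at least $\prod_k(M_{\ell_k}-2n)\ge2^{20\Lambda-n}$ such vectors $\mathbf d$.

To *raise* $b_k$, swap at every slot $e=(b_k,j)$ with $t_{b_k}<j\le t_{b_k}+d_k$ and $a_e=1$, and then add $d_k$ to the threshold. The swapped slots are exactly the ones that become live, and by (P1) their displays do not change.

Let $\omega_V$ be $\omega$ with the blocks of $V$ raised. Since $(1-1/M)^M\ge1/4$ for $M\ge2$,
$$\Pr[\omega_{U_0}]\ge4^{-n}\Pr[\omega].\tag{5}$$

A derivation avoiding $V$ has the same plausibility and hits in $\omega_V$ as in $\omega^J$, where $J$ is the set of swapped slots. This $J$ is disjoint from $Z$, because $\omega\in\mathcal G$. So (3) gives
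$$\mathrm{best}_i(\omega_V,V)=\mathrm{best}_i(\omega,V)\qquad\text{for }V\in\{U_{i-1},U_i\}.\tag{6}$$

We now recover $(\omega,\mathbf d)$ from $\omega_{U_0}$ and a short list of hints. The decoder knows the pattern but not the blocks. At the start of step $i$ it holds the state, the world $\omega_{U_{i-1}}$, and a set $X\subseteq U_{i-1}$ of raised blocks that it has identified. Initially $X$ is empty.

*The search procedure.* Suppose the decoder holds $\omega_V$, where $V\in\{U_{i-1},U_i\}$ and $X\subseteq V$. It computes $\mathrm{best}_i(\omega_V,X)$. If this derivation touches a block of $V$, a hint points to a claim about that block. The decoder adds the block to $X$ and repeats. The final result is $\bot$ or avoids $V$, so it equals $\mathrm{best}_i(\omega_V,V)$. By (6), it equals $\mathrm{best}_i(\omega,V)$.

*Steps that are not critical.* Here $U_{i-1}=U_i$, and the search returns $D_i$ by (2).

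*Critical steps.* Let $i=i_k$ and $b=b_k$. Let $t$ be the threshold of $b$ in $\omega$, and let $\eta+1$ be the number of hits of $D_i$ in $\omega$. By the choice of $D_i$, every derivation for this step that is plausible in $\omega$ has at least $\eta+1$ hits.

We first check that $D_i$ is plausible in $\omega_{U_{i-1}}$, with exactly $\eta$ hits. It avoids $U_i$, so condition (i) follows from cleanliness, (P1) and (P2). It claims $\mathsf{Mark}(b,t)=0$, so by (ii) in $\omega$ and the consistency of its claims, it claims no mark of $b$ to be 1. Thus (ii) still holds. Condition (iii) is unaffected because the owner of $b$ is undecided. Finally, the choice of $d_k$ removes the hit at $b$.

The decoder proceeds in three stages.

*Stage 1: find $b$.* Run the search with $V=U_{i-1}$. It ends with $\bot$ or with a derivation that has at least $\eta+1$ hits. Since $D_i$ has only $\eta$ hits in the present world, $D_i$ must touch the final $X$. The only block of $U_{i-1}$ that it touches is $b$, so $b\in X$. A hint gives $\eta$ and the index of $b$ in $X$.

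*Stage 2: find $t$.* Work in $\omega_{U_{i-1}}$. Call a derivation *admissible* if it is plausible, avoids $X\setminus\{b\}$, claims no mark of $b$ to be 1, and has at most $\eta$ hits other than $b$. Its *reach* is the largest $j$ such that $e=(b,j)$ is live and is met by a claim that is not about $\mathsf{Show}(e)$. If there is no such $j$, the reach is 0.

The derivation $D_i$ is admissible, and its reach is at most $t$. To see the latter, note that the live slots of $b$ above $t$ are swapped candidates. A claim of $D_i$ about the display of one of them meets no other, since candidate secrets are distinct. Every other claim of $D_i$ names the same string as in $\omega$, if any, and by cleanliness meets no candidate.

The decoder takes the lexicographically first admissible derivation of least reach. If it touches a block of $U_i$, a hint points to that block, which is added to $X$, and the choice is repeated. Throughout, $D_i$ remains admissible. So the process ends with an admissible $D$ that avoids $U_i$ and has reach at most $t$.

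Undoing the raise of $b$ keeps $D$ plausible. Its claims about displays of swapped slots of $b$ are preserved by (P1). Its other claims meet no swapped slot of $b$, by the bound on the reach, so those not about marks are preserved by (P2). Conditions (ii) and (iii) place no constraint on $D$ at $b$.

Thus $D$ is plausible in $\omega_{U_i}$ and avoids $U_i$. By (2) and (6), it has at least $\eta+1$ hits there. At most $\eta$ of them are blocks other than $b$, so $b$ is a hit. This means that $D$ contains the claim $\mathsf{Mark}(b,t)=0$. A hint gives the position of this claim, and the decoder learns $t$.

*Stage 3: restore $b$.* The decoder now knows $d_k$, and it can read the activity bits and secrets of $b$ from the world it holds. It undoes the raise to obtain $\omega_{U_i}$, and removes $b$ from $X$. The search with $V=U_i$ then returns $D_i$.

In both kinds of step, the hits of $D_i$ in $\omega$ can be read from $\omega_{U_i}$, because $D_i$ avoids $U_i$. So the decoder can update the state. After step $i_n$ it has recovered $\omega$ and $\mathbf d$.

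*Counting the hints.* Each of the $n$ blocks enters $X$ once. The corresponding hint specifies a step, a stage and a position, so it has at most $3\tau\cdot2n=24n^3$ values. Each critical step also needs $\eta$, an index in $X$ and a position, which together have at most $4n^3$ values. So there are at most $(96n^6)^n\le n^{7n}\le2^{7\Lambda}$ lists of hints.

Each world therefore arises as $\omega_{U_0}$ from at most $2^{7\Lambda}$ pairs $(\omega,\mathbf d)$. Summing (5) over all pairs gives
$$2^{20\Lambda-n}\,4^{-n}\Pr[\mathcal G]\le2^{7\Lambda}.$$
Since $3n\le\Lambda$, the claim follows. ∎

Finally, Claims A, B and C and inequality (4) give
$$\Pr[\mathcal E]\le2\big(2^{-21\Lambda}+2^{3\Lambda}\,2^{-12\Lambda}\big)\le4\cdot2^{-9\Lambda}.$$
This is (1), and Lemma 6 follows. ∎
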